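\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Sharp sparsity bounds for attractive costs]{Sharp sparsity bounds for multi-marginal optimal transport with uniformly attractive costs}
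\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-marginal optimal transport, sparsity, Wasserstein barycenter}

\begin{abstract}
We study optimal transport between $N$ compactly supported measures on $\RR^d$, $d\ge2$, for $C^2$ costs whose mixed Hessians differ from those of the quadratic barycenter cost by a relative error of at most $\sigma<1$. Up to a constant factor, this includes every pair cost $\sum\lambda_i\lambda_jh(x_i-x_j)$ with a uniformly convex $h\in C^2$ of bounded Hessian. We prove that the support of every optimal plan has dimension at most $C_d(1-\sigma)^{-(d+1)}$, independently of $N$, and that the exponent is optimal. We also determine two sharp thresholds. For $\sigma<1/d$ and absolutely continuous marginals, optimal plans are concentrated on countably many Lipschitz graphs over one marginal. For $\sigma$ below an explicit constant $\alpha_d\sim2/(\pi d)$, the barycenter map is quantitatively injective on their support. Dimension bounds independent of $N$ are also obtained for $C^2$ pair potentials with $D^2h(0)>0$ on a fixed bounded set and, for absolutely continuous marginals, for $h=|\cdot|^p$ with $p>2$.
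\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Given probability measures $\mu_1,\dots,\mu_N$ on $\RR^d$ and a cost $c$, the multi-marginal optimal transport problem reads
\begin{equation}\label{eq:MMOT}\tag{MMOT}
 \min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int_{\RR^{Nd}}c(x_1,\dots,x_N)\,d\gamma ,
\end{equation}
where $\Pi(\mu_1,\dots,\mu_N)$ consists of the probability measures with marginals $\mu_i$. The unknown lives in dimension $Nd$. A basic question is how many of these dimensions a minimizer actually uses when $N$ is large.

The model answer is due to Gangbo and \'Swi\k{e}ch \cite{GS98}. For
\begin{equation}\label{eq:GS}
 c(x)=\frac12\sum_{i<j}\lambda_i\lambda_j|x_i-x_j|^2=\frac12\sum_i\lambda_i|x_i-\overline x|^2,
 \qquad \overline x:=\sum_i\lambda_ix_i,\quad\sum_i\lambda_i=1,
\end{equation}
and absolutely continuous marginals, the optimal plan is unique and of Monge form, that is, concentrated on the graph of a function of $x_1$. Agueh and Carlier \cite{AC11} identified its image under $x\mapsto\overline x$ with the Wasserstein barycenter. Brizzi, Friesecke and Ried \cite{BFR24a,BFR24b} obtained the Monge form for $c_h(x)=\min_z\sum_i\lambda_ih(x_i-z)$, with $h$ convex, $C^2$ and non-degenerate, or $h=|\cdot|^p$; see also \cite{Pas14} and the later developments in \cite{BP26}. Their tool is an injectivity estimate: on the support of an optimal plan, a configuration is a Lipschitz function of its barycenter. They expressed the hope that this approach could determine the amount of sparsity in other multi-marginal problems.

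In the cost $c_h$ the $N$ points interact only through one point of $\RR^d$, which supplies $d$ natural coordinates on the support. If instead we generalize the first expression in \eqref{eq:GS} to
\begin{equation}\label{eq:pair}
 c(x)=\sum_{i<j}\lambda_i\lambda_j\,h(x_i-x_j),
\end{equation}
there is no such point, and the interaction can have rank of order $N$. We show that uniform attraction alone forces a dimension bound that does not depend on $N$. Suppose that $(1-\sigma)\Id\le D^2h\le(1+\sigma)\Id$, that $d\ge2$, and that the marginals have compact support. Then, for every $N$:
\begin{enumerate}[label=(\roman*)]
 \item if $\sigma<\alpha_d$, with $\alpha_d$ as in \eqref{eq:alpha}, the injectivity estimate holds for $x\mapsto\overline x$;
 \item if $\sigma<1/d$ and the marginals are absolutely continuous, optimal plans are concentrated on countably many Lipschitz graphs over $x_1$;
 \item if $\sigma<1$, the support of every optimal plan has dimension at most $C_d(1-\sigma)^{-(d+1)}$.
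\end{enumerate}
The thresholds in (i) and (ii) and the exponent in (iii) are optimal. In $\RR^3$, for instance, the two thresholds correspond to the values $5/3$ and $2$ of the ellipticity ratio $(1+\sigma)/(1-\sigma)$. The three statements do not need the pair structure, and (iii) is a case of a more general theorem that also covers non-convex potentials.

For $d=1$, attraction means submodularity, and optimal plans are monotone \cite{Car03}. In higher dimension, the closest result for general costs is the theorem of Pass \cite{Pas12}. It bounds the dimension of the support by the number of non-positive eigenvalues of a weighted matrix of mixed Hessians. With uniform weights this number can be $Nd/2$ or more for any fixed $\sigma>0$: take mixed Hessians proportional to $-(1+\sigma W_{ij})\Id$, with $W$ a large symmetric Hadamard matrix. That bound comes from averaging the $c$-monotonicity inequalities over partitions of $\{1,\dots,N\}$ with fixed weights, whereas we choose the partition according to the displacement being tested. Sufficient conditions for one graph are given in \cite{Hei02,Pas11,KP14}, and for several graphs in \cite{MP17}. On finite state spaces, the existence of sparse optimizers follows from the geometry of the constraints \cite{FV18}. Our bounds concern all optimizers.

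Some attraction is necessary, since repulsive quadratic costs have optimal plans of dimension $(N-1)d$ \cite[Example 3.2]{Pas12}. Our results say nothing about the Coulomb cost, for which a counterexample to the Monge ansatz is given in \cite{OAI26}.

Section~\ref{sec:results} contains the precise statements and Section~\ref{sec:prelim} the facts we need from duality. The injectivity estimate is proved in Section~\ref{sec:inj} and the dimension bound in Section~\ref{sec:dim}. Section~\ref{sec:ac} deals with absolutely continuous marginals, and Section~\ref{sec:sharp} with sharpness.

\section{Main results}\label{sec:results}

\subsection{Attractive costs}
Throughout, $d\ge2$, $N\ge2$, the measures $\mu_i$ have compact support, and $c\in C^2(\RR^{Nd})$. We write $D^2_{ij}c$ for the $d\times d$ matrix $D^2_{x_ix_j}c$, and $|\cdot|$ for the Euclidean and the operator norm. The dimension $\dim$ of a compact set is its upper Minkowski dimension, which dominates the Hausdorff dimension. A set is a \emph{Lipschitz graph} over some of the $Nd$ scalar coordinates if the projection onto these coordinates is injective on it, with Lipschitz inverse.

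\begin{definition}[Pinched cost]
The cost $c$ is \emph{$\sigma$-pinched} if there are weights $\lambda_i>0$ with $\sum_i\lambda_i=1$ such that
\begin{equation}\label{eq:pinched}
 |D^2_{ij}c(x)+\lambda_i\lambda_j\Id|\le\sigma\lambda_i\lambda_j\qquad\text{for all $x$ and all $i\ne j$.}
\end{equation}
\end{definition}

The cost \eqref{eq:GS} is $0$-pinched, and \eqref{eq:pair} is $\sigma$-pinched if $|D^2h-\Id|\le\sigma$. The zero cost is $1$-pinched, so no sparsity can hold for $\sigma=1$. The range $\sigma<1$ covers all uniformly negative definite mixed Hessians. Indeed, if the matrices $H=-D^2_{ij}c/(\lambda_i\lambda_j)$ satisfy $v\cdot Hv\ge|v|^2$ and $|H|\le\kappa$, then $\kappa^{-2}c$ is $\sigma$-pinched with $\sigma^2=1-\kappa^{-2}$.

For the dimension bound, less is needed.

\begin{definition}[Attractive cost]\label{def:attr}
Let $m\in\mathbb N$ and $\Lambda\ge1$. The cost $c$ is \emph{$(m,\Lambda)$-attractive at $x$} if there are numbers $\lambda_i>0$, not necessarily normalized, and a colouring $\chi:\{1,\dots,N\}\times\Sph\to\{1,\dots,m\}$ such that, for all $i\neq j$,
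\begin{enumerate}[label=$(A_\arabic*)$]
 \item\label{A1} \emph{boundedness}: $|D^2_{ij}c(x)|\le\Lambda\lambda_i\lambda_j$;
 \item\label{A2} \emph{attraction within a colour}: $-e\cdot D^2_{ij}c(x)\,e'\ge\lambda_i\lambda_j$ whenever $\chi(i,e)=\chi(j,e')$.
\end{enumerate}
\end{definition}

\begin{theorem}[Dimension bound]\label{th:dim}
Let $\gamma$ be optimal for \eqref{eq:MMOT}, and let $c$ be $(m,\Lambda)$-attractive at every point of $\spt\gamma$.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item We have $\dim\spt\gamma\le C\,d\,m^2\Lambda^2$, with a universal constant $C$.
 \item If $\mu_1,\dots,\mu_N\ll\LL^d$, then $\gamma$ is concentrated on countably many Lipschitz graphs, each over at most $d\,m^2\Lambda^2$ scalar coordinates.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dim}
Let $\gamma$ be optimal for \eqref{eq:MMOT}.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item If $c$ is $\sigma$-pinched with $\sigma<1$, then $\dim\spt\gamma\le C_d(1-\sigma)^{-(d+1)}$.
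 \item Let $c$ be given by \eqref{eq:pair}, with any positive weights and any $h\in C^2(\RR^d)$ such that $D^2h(0)>0$. If all marginals are supported in a compact set $K$, then $\dim\spt\gamma$ is bounded by a constant depending only on $d$, $h$ and $K$.
\end{enumerate}
\end{corollary}

In (b), no sign is imposed on $D^2h$ away from the origin. The next result allows the Hessian to vanish at the origin.

\begin{theorem}[Power costs]\label{th:power}
For every $p>2$ there is $k=k(p,d)$ with the following property. For $c$ as in \eqref{eq:pair} with $h=|\cdot|^p$, any $N$, any positive weights and $\mu_1,\dots,\mu_N\ll\LL^d$, every optimal plan is concentrated on countably many Lipschitz graphs, each over at most $k$ scalar coordinates.
\end{theorem}

\subsection{Thresholds and sharpness}
Let $\xi$ be the first coordinate of a uniformly distributed point of $\Sph$, and set
\begin{equation}\label{eq:alpha}
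 \alpha_d:=(\EE|\xi|)^2 .
\end{equation}
Thus $\alpha_2=4/\pi^2$, $\alpha_3=1/4$, $\alpha_d<\EE\xi^2=1/d$, and $\alpha_d\sim2/(\pi d)$ as $d\to\infty$.

\begin{theorem}[Thresholds]\label{th:thresholds}
Let $c$ be $\sigma$-pinched and let $\gamma$ be optimal for \eqref{eq:MMOT}.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item If $\sigma<\alpha_d$, then for all $x,y\in\spt\gamma$
 \begin{equation}\label{eq:inj}
  |\overline x-\overline y|\ge\sqrt{\alpha_d-\sigma}\,\sum_i\lambda_i|x_i-y_i| .
 \end{equation}
 If $\sigma+\sigma^2<\alpha_d$ and $\mu_1\ll\LL^d$, the optimal plan is unique and of Monge form.
 \item If $\sigma<1/d$ and $\mu_1,\dots,\mu_N\ll\LL^d$, then $\gamma$ is concentrated on countably many Lipschitz graphs over $x_1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{th:sharp}
Let $0<\sigma<1$. Each of the following occurs for some $N$, some marginals, and a cost \eqref{eq:pair} with $\lambda_i=1/N$ and an even $h\in C^\infty(\RR^d)$ satisfying $|D^2h-\Id|\le\sigma$.
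\begin{enumerate}[label=\textup{(\alph*)}]
 \item All marginals have smooth densities, and some optimal plan has a smooth density on an affine subspace of dimension $k\ge c_d(1-\sigma)^{-(d+1)}$, where $c_d>0$ depends only on $d$.
 \item If $\sigma>1/d$: all marginals have smooth densities, and some optimal plan has a smooth density on an affine subspace of dimension $d+1$.
 \item If $\sigma>\alpha_d$: $\mu_1$ has a smooth density and the optimal plan is not unique. One optimal plan is not of Monge form, and $x\mapsto\overline x$ is not injective on its support.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not treat the borderline values $\sigma=\alpha_d$ and $\sigma=1/d$. The threshold for uniqueness and Monge form, under the assumption $\mu_1\ll\LL^d$, is located only between $\alpha_d-\alpha_d^2$ and $\alpha_d$.
\end{remark}

\subsection{Proof strategy}
By duality, the points of $\spt\gamma$ minimize $c(x)-\sum_i\varphi_i(x_i)$ for suitable potentials $\varphi_i$. Think of $x_i$ as a particle that responds to the force exerted by the others, and call displacement per unit force its susceptibility $b_i$. We have no control over the individual $b_i$. However, when particles are moved together in directions of the same colour, the individual costs add up, while the gain is at least quadratic in the total displacement. Minimality therefore gives $\sum_ib_i\lesssim m$, in units where $\lambda_i=1$.

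Where the potentials are twice differentiable, this bounds the Hilbert--Schmidt norm of the interaction, weighted by the $b_i$. That norm in turn bounds the number of zero modes, as in the Birman--Schwinger estimate \cite[Section XIII.3]{RS78}. For arbitrary marginals the susceptibilities depend on the point and on the scale. We follow them from one scale to the next, and replace the eigenvalue count by a Gaussian packing argument. The matching examples couple many particles through a Hadamard matrix.

\section{Preliminaries}\label{sec:prelim}

Choose closed balls $X_i$ containing $\spt\mu_i$ in their interior, and let $X=X_1\times\dots\times X_N$. We use Kantorovich duality in the following form, see \cite{Kel84} and \cite[Section 3]{BFR24a}.

\begin{proposition}
There are continuous functions $\varphi_i:X_i\to\RR$ such that
\[
 f(x):=c(x)-\sum_i\varphi_i(x_i)\ge0\quad\text{on }X,
\]
every optimal plan is supported in $\Gamma:=\{x\in X:f(x)=0\}$, and $\varphi_i(x_i)$ is the minimum of $c(x)-\sum_{j\ne i}\varphi_j(x_j)$ over the variables $x_j\in X_j$, $j\neq i$.
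\end{proposition}

By the last property each $\varphi_i$ is Lipschitz and semiconcave. By Alexandrov's theorem it has a second order Taylor expansion at $\LL^d$-almost every point.

For $v\in\RR^{Nd}$ and $S\subset\{1,\dots,N\}$, let $v^S$ have components $v_i$ for $i\in S$ and $0$ otherwise. We abbreviate $v^i=v^{\{i\}}$. The following identity is the one behind the monotonicity inequalities of \cite{Pas12,BFR24a}.

\begin{lemma}
Let $x,x+v\in X$ and let $S,T$ be disjoint. Then
\begin{multline}\label{eq:diff}
 f(x+v^{S\cup T})-f(x+v^S)-f(x+v^T)+f(x)\\
 =\sum_{i\in S,\,j\in T}\int_0^1\!\!\int_0^1v_i\cdot D^2_{ij}c(x+sv^S+tv^T)\,v_j\,ds\,dt .
\end{multline}
\end{lemma}

\begin{proof}
The potentials cancel on the left. Apply the fundamental theorem of calculus in both variables to $(s,t)\mapsto c(x+sv^S+tv^T)$.
\end{proof}

\section{Injectivity of the barycenter map}\label{sec:inj}

We split the indices by a hyperplane chosen by averaging, a device familiar from hyperplane rounding \cite{GW95}.

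\begin{proof}[Proof of Theorem~\ref{th:thresholds}\textup{(a)}]
We prove \eqref{eq:inj} for all $x,y\in\Gamma$. Put $u_i=\lambda_i(y_i-x_i)$ and $L=\sum_i|u_i|$. The mean of $\sum_i|a\cdot u_i|$ over $a\in\Sph$ is $\sqrt{\alpha_d}\,L$. Fix $a$ for which this sum is at least its mean. Let $S=\{i:a\cdot u_i>0\}$, let $T$ be its complement, and write $u_S=\sum_{i\in S}u_i$ and $u_T=\sum_{j\in T}u_j$. Then $|u_S-u_T|\ge\sqrt{\alpha_d}\,L$.

For $v=y-x$ the left side of \eqref{eq:diff} is non-positive. Hence, by \eqref{eq:pinched},
\[
 0\le4\,u_S\cdot u_T+4\sigma\sum_{i\in S}|u_i|\sum_{j\in T}|u_j|
 \le|u_S+u_T|^2-|u_S-u_T|^2+\sigma L^2 .
\]
Since $u_S+u_T=\overline y-\overline x$, this gives \eqref{eq:inj}.

For the second claim we verify the twist condition of \cite{KP14}. Let $x,y\in\Gamma$, and suppose that $x_1=y_1$ is an interior point of $X_1$ at which $\varphi_1$ is differentiable. Then $D_{x_1}c(x)=D\varphi_1(x_1)=D_{x_1}c(y)$, so that
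\[
 \sum_{j\ne1}\int_0^1D^2_{1j}c(x+tv)\,v_j\,dt=0 .
\]
By \eqref{eq:pinched} this implies $|\overline x-\overline y|\le\sigma L$. If $\sigma^2<\alpha_d-\sigma$, then \eqref{eq:inj} forces $L=0$. Thus the compact set $\Gamma$ contains exactly one point above $\mu_1$-almost every $x_1$. Every optimal plan is the image of $\mu_1$ under the resulting map.
\end{proof}

\section{Dimension of the support}\label{sec:dim}

In this section we prove Theorem~\ref{th:dim}(a). Since $\spt\gamma$ is compact, it suffices to bound its dimension near a given $x^0\in\spt\gamma$. Take the weights and the colouring of Definition~\ref{def:attr} at $x^0$. After the change of variables $x_i\mapsto\lambda_ix_i$ we may assume that all $\lambda_i=1$. Define the block matrix $H$ by
\begin{equation}\label{eq:H}
 H_{ij}:=-D^2_{ij}c(x^0)\quad(i\ne j),\qquad H_{ii}:=\Id .
\end{equation}
Let $\eps=1/(2\sqrt N)$. Let $U\subset X$ be a product of closed balls around the points $x_i^0$, so small that $|D^2_{ij}c+H_{ij}|\le\eps$ on $U$ for $i\ne j$. We set $E=U\cap\spt\gamma$ and
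\[
 \|v\|:=\sum_j|v_j|,\qquad q_i(v):=4m\big(|(Hv)_i|+\eps\|v\|\big).
\]
The seminorm $q_i$ controls the change of the force on the $i$-th particle. The response of that particle is measured by
\[
 \omega_i(x,t):=\max\{|y_i-x_i|:\ y\in E,\ q_i(y-x)\le t\},\qquad x\in E,\ t>0 .
\]

\begin{proposition}[Total response]\label{prop:response}
For all $x\in E$ and $t>0$ we have $\sum_i\omega_i(x,t)\le t$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:growth}
 \|v\|^2\le4m\sum_i\big(f(x+v^i)+|v_i|^2\big)\qquad\text{whenever }x+v\in U .
\end{equation}
Give each index $i$ with $v_i\ne0$ the colour $\chi(i,v_i/|v_i|)$, and let $S$ be a colour class. By \ref{A2} and $\eps\le\frac12$, we have $v_i\cdot D^2_{ij}c\,v_j\le-\frac12|v_i||v_j|$ on $U$ for distinct $i,j\in S$. Add the elements of $S$ one at a time, using \eqref{eq:diff} and $f(x)=0$. This yields
\[
 0\le f(x+v^S)\le\sum_{i\in S}f(x+v^i)-\frac12\sum_{i,j\in S,\ i<j}|v_i||v_j| .
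\]
Hence $(\sum_{i\in S}|v_i|)^2\le\sum_{i\in S}(4f(x+v^i)+|v_i|^2)$. Summing over the colours and using the Cauchy--Schwarz inequality proves \eqref{eq:growth}.

Next let $x+v\in E$. Apply \eqref{eq:diff} with $S=\{i\}$ and $T$ its complement. As $f(x)=f(x+v)=0$ and $f(x+v^T)\ge0$, we obtain
\begin{equation}\label{eq:force}
 f(x+v^i)+|v_i|^2\le v_i\cdot(Hv)_i+\eps|v_i|\,\|v\|\le\frac{|v_i|\,q_i(v)}{4m}.
\end{equation}
The left side depends on $v$ only through $v_i$. For each $i$ choose a maximizer $y^{(i)}$ in the definition of $\omega_i(x,t)$, and put $w_i=y^{(i)}_i-x_i$. Then $x+w\in U$, because $U$ is a product. Use \eqref{eq:growth} for $w$, and estimate its $i$-th term by \eqref{eq:force} with $v=y^{(i)}-x$. We get $\|w\|^2\le t\|w\|$, which is the claim.
\end{proof}

We define the susceptibilities at scale $t$, and the associated cells, by
\[
 b_i(x,t):=\sup_{s\ge1}\frac{\omega_i(x,st)}{s^2t},\qquad
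 \mathcal C(x,t):=\Big\{y\in E:\ \sum_ib_i(x,t)\Big(\frac{q_i(y-x)}t\Big)^4\le4\Big\}.
\]
For $2^\ell\le s\le2^{\ell+1}$ the quotient defining $b_i$ is at most $\omega_i(x,2^{\ell+1}t)/(4^\ell t)$. Proposition~\ref{prop:response} therefore gives
\begin{equation}\label{eq:sumb}
 \sum_ib_i(x,t)\le\sum_{\ell\ge0}2^{1-\ell}=4 .
\end{equation}
In the next two lemmas $x\in E$ and $t>0$ are fixed, $b_i=b_i(x,t)$, and $\rho$ is the seminorm
\[
 \rho(v):=\Big(\sum_ib_i\,q_i(v)^8\Big)^{1/8}.
\]
If $b_i=0$, then $y_i=x_i$ for all $y\in E$, and we read $|y_i-x_i|^2/b_i$ as $0$.

\begin{lemma}\label{lem:cells}
Let $y\in\mathcal C(x,t)$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\sum_i|y_i-x_i|^2/b_i\le64t^2$ and $\|y-x\|\le16t$;
 \item every $z\in E$ with $\rho(z-y)\le t/4$ belongs to $\mathcal C(y,t/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_i=1+q_i(y-x)/t$. By \eqref{eq:sumb} and Minkowski's inequality, $\sum_ib_iu_i^4\le64$. Moreover $|y_i-x_i|\le\omega_i(x,u_it)\le b_iu_i^2t$. This gives the first bound in (i), and the second follows from Cauchy--Schwarz and \eqref{eq:sumb}.

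Let $s\ge1$, and let $y'\in E$ satisfy $q_i(y'-y)\le st/2$. Then both $q_i(y-x)$ and $q_i(y'-x)$ are at most $su_it$, so $|y_i'-y_i|\le2b_is^2u_i^2t$. Hence $b_i(y,t/2)\le4b_iu_i^2$. For $z$ as in (ii), Cauchy--Schwarz now gives
\[
 \sum_ib_i(y,t/2)\Big(\frac{2q_i(z-y)}t\Big)^4
 \le\frac{64}{t^4}\Big(\sum_ib_iu_i^4\Big)^{1/2}\rho(z-y)^4\le\frac{512}{4^4}\le4 .\qedhere
\]
\end{proof}

The next step is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite{PT86}. We reproduce its proof by Gaussian translation, as in \cite[Section 3.3]{LT91}.

\begin{lemma}\label{lem:cover}
Let $A=24\sqrt d\,m\Lambda$ and $M=2\exp(2^{13}A^2)$. The cell $\mathcal C(x,t)$ is covered by at most $M$ cells $\mathcal C(y,t/2)$ with $y\in E$.
\end{lemma}

\begin{proof}
Let $G=(G_1,\dots,G_N)$ have independent centered Gaussian components with covariances $b_j\Id$. By \ref{A1} and \eqref{eq:sumb}, $\EE|(HG)_i|^2\le4d\Lambda^2$ and $\EE|G|^2\le4d$. Also $\eps\|G\|\le|G|/2$. Every centered Gaussian vector $Z$ satisfies $(\EE|Z|^8)^{1/8}\le2(\EE|Z|^2)^{1/2}$, by Minkowski's inequality in $L^4$ for the sum of the squares of its coordinates. Therefore
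\[
 (\EE\,q_i(G)^8)^{1/8}\le8m\big(2\sqrt d\,\Lambda+\sqrt d\big)\le A,\qquad\EE\,\rho(G)^8\le4A^8 .
\]
Let $\eta=t/(16A)$ and $B=\{v:\rho(v)\le t/8\}$. Markov's inequality gives $\PP(\eta G\in B)\ge\frac12$. Since $B=-B$, translating the Gaussian density and using $\cosh\ge1$ shows that, for $y\in\mathcal C(x,t)$,
\[
 \PP(\eta G\in y-x+B)\ge\exp\Big(-\sum_i\frac{|y_i-x_i|^2}{2\eta^2b_i}\Big)\,\PP(\eta G\in B)\ge\frac1M .
\]
The last inequality uses Lemma~\ref{lem:cells}(i). Points at $\rho$-distance greater than $t/4$ give disjoint translates of $B$. So a subset of $\mathcal C(x,t)$ with mutual $\rho$-distances greater than $t/4$ has at most $M$ elements. Take a maximal such subset and apply Lemma~\ref{lem:cells}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}\textup{(a)}]
By \eqref{eq:sumb} and the boundedness of $E$, we have $E=\mathcal C(x^0,t_0)$ for large $t_0$. Iterating Lemma~\ref{lem:cover}, we cover $E$ by $M^n$ cells of scale $2^{-n}t_0$. Each has diameter at most $32\cdot2^{-n}t_0$ by Lemma~\ref{lem:cells}(i). Hence $\dim E\le\log_2M\le C\,d\,m^2\Lambda^2$.
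\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
(a) Split $\Sph$ into $m\le C_d(1-\sigma)^{-(d-1)/2}$ sets of diameter at most $\sqrt{1-\sigma}$, and colour $(i,e)$ by the set containing $e$. For equal colours,
\[
 -e\cdot D^2_{ij}c\,e'\ge\lambda_i\lambda_j(e\cdot e'-\sigma)\ge\tfrac12(1-\sigma)\lambda_i\lambda_j .
\]
After multiplying the weights by $\sqrt{(1-\sigma)/2}$, we see that $c$ is $(m,4/(1-\sigma))$-attractive.

(b) The function $((z,e),(z',e'))\mapsto e\cdot D^2h(z-z')e'$ is continuous on $(K\times\Sph)^2$ and positive on the diagonal. So there are $a>0$ and a finite partition of $K\times\Sph$ such that it is at least $a$ whenever both arguments lie in the same piece. At $x\in K^N$, colour $(i,e)$ by the piece containing $(x_i,e)$, and use the weights $\sqrt a\,\lambda_i$. Then $m$ and $\Lambda$ depend only on $h$ and $K$.
\end{proof}

\section{Absolutely continuous marginals}\label{sec:ac}

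In this section $\mu_1,\dots,\mu_N\ll\LL^d$. Call $x\in\spt\gamma$ \emph{regular} if each $\varphi_i$ has a second order expansion at $x_i$. Then $\gamma$-almost every point is regular. A regular point is an interior minimum of $f$, so
\begin{equation}\label{eq:Q}
 f(x+v)=\tfrac12\,v\cdot Q_xv+o(|v|^2),\qquad Q_x\ge0,\qquad(Q_x)_{ij}=D^2_{ij}c(x)\quad(i\ne j).
\end{equation}

\begin{lemma}\label{lem:graphs}
Let $P$ be a coordinate projection of $\RR^{Nd}$. The regular points $x$ for which $P$ is injective on $\ker Q_x$ are covered by countably many Lipschitz graphs over the corresponding coordinates.
\end{lemma}

\begin{proof}
By \eqref{eq:Q}, every limit of directions $(y-x)/|y-x|$, with $y\in\Gamma$ and $y\to x$, lies in $\ker Q_x$. So for each such $x$ there is $n\in\mathbb N$ with $|y-x|\le n|P(y-x)|$ for all $y\in\Gamma$ satisfying $|y-x|<1/n$. Split the set of points with a given $n$ into finitely many pieces of diameter less than $1/n$. Each piece is a Lipschitz graph, and so is its closure.
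\end{proof}

A subspace of dimension $k$ projects injectively onto some $k$ coordinates. Theorems~\ref{th:dim}(b) and~\ref{th:power} are thus reduced to bounds on $\dim\ker Q_x$.

\begin{proof}[Proof of Theorem~\ref{th:dim}\textup{(b)}]
Let $x^0$ be regular. Rescale so that $\lambda_i=1$, and define $H$ by \eqref{eq:H}. The matrix $Q_{x^0}+H$ is block diagonal and at least $\Id$. Call its inverse $B$, so that $Q_{x^0}=B^{-1}-H$. Let $b_i$ be the largest eigenvalue of the block $B_{ii}$, with unit eigenvector $e_i$.

Let $S$ be the set of indices $i$ for which $(i,e_i)$ has a given colour. Testing $Q_{x^0}\ge0$ with $v_i=b_ie_i$ for $i\in S$, and $v_i=0$ otherwise, gives $(\sum_{i\in S}b_i)^2\le\sum_{i\in S}b_i$. Hence $\sum_ib_i\le m$. The dimension of $\ker Q_{x^0}$ is the multiplicity of the eigenvalue $1$ of $B^{1/2}HB^{1/2}$. Therefore
\[
 \dim\ker Q_{x^0}\le|B^{1/2}HB^{1/2}|_{\mathrm{HS}}^2\le\sum_{i,j}d\,\Lambda^2b_ib_j\le d\,m^2\Lambda^2 .\qedhere
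\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:thresholds}\textup{(b)}]
We may assume $\sigma>0$. Let $x$ be regular and $Q=Q_x$. By Lemma~\ref{lem:graphs}, it suffices to exclude a vector $v\ne0$ with $Qv=0$ and $v_1=0$.

Suppose that $v$ is such a vector. Write $\lambda_iv_i=p_ie_i$ with $p_i\ge0$ and $e_i\in\Sph$, and normalize $\sum_ip_i=1$. Let $\overline e=\sum_ip_ie_i$. The equation $(Qv)_1=0$ and \eqref{eq:pinched} give
\begin{equation}\label{eq:smallmean}
 |\overline e|\le\sigma .
\end{equation}
From now on we keep only the indices with $p_i>0$. Introduce the vectors $n_i=(e_i,\sqrt\sigma)$ and $\overline n=(\overline e,\sqrt\sigma)$ in $\RR^{d+1}$, and the numbers $D_i=n_i\cdot\overline n$. By \eqref{eq:pinched}, for $i\neq j$,
\[
 w_{ij}:=-v_i\cdot Q_{ij}v_j\le p_ip_j\,n_i\cdot n_j .
\]
Since $Qv=0$, the quadratic form of $Q$ at the vector $(t_iv_i)_i$ equals $\sum_{i<j}w_{ij}(t_i-t_j)^2$, for any real numbers $t_i$. Hence $\sum_{i<j}p_ip_j\,n_i\cdot n_j\,(t_i-t_j)^2\ge0$, that is,
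\begin{equation}\label{eq:laplace}
 \Big|\sum_ip_it_in_i\Big|^2\le\sum_ip_iD_it_i^2 .
\end{equation}
Taking a single $t_i$ different from zero shows that $D_i>0$. Let $M=\sum_ip_iD_i^{-1}\,n_i\otimes n_i$. The choice $t_i=z\cdot n_i/D_i$ in \eqref{eq:laplace} gives $|Mz|^2\le z\cdot Mz$ for all $z\in\RR^{d+1}$, so $M\le\Id$. Moreover $M\overline n=\overline n$. Consequently $\Id-M$ is a sum of matrices $z\otimes z$ with $z\perp\overline n$.

Now let $J=\operatorname{diag}(1,\dots,1,-1/\sigma)$. If $z=(a,s)\perp\overline n$, then by \eqref{eq:smallmean}
\[
 z\cdot Jz=|a|^2-\frac{(a\cdot\overline e)^2}{\sigma^2}\ge0 .
\]
Thus $\tr((\Id-M)J)\ge0$. On the other hand $n_i\cdot Jn_i=0$ for all $i$, so $\tr(MJ)=0$. We conclude that $0\le\tr J=d-1/\sigma$, which contradicts $\sigma<1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Constants $C$ in this proof depend only on $p$ and $d$. Put $r=p-2$ and $\Theta=D^2|\cdot|^p$, so that $p|z|^r\Id\le\Theta(z)\le p(p-1)|z|^r\Id$. The diagonal $\{x_1=\dots=x_N\}$ is a Lipschitz graph over $x_1$. Let $x$ be a regular point outside it.

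\emph{Step 1: an integral operator.} After the substitution $v_i\mapsto\lambda_iv_i$, the off-diagonal blocks of $Q_x$ are $-\Theta(x_i-x_j)$. Its diagonal blocks $Q_{ii}$ are positive definite. Indeed, $Q_{ii}e=0$ and $Q_x\ge0$ imply $\Theta(x_i-x_j)e=0$ for all $j$, and hence $e=0$.

Let $\Omega$ be the set of pairs $(i,e)$, where $e$ runs through an orthonormal eigenbasis of $Q_{ii}$. Let $b$ be the measure on $\Omega$ that gives each pair the inverse of its eigenvalue. Associate with $\psi\in L^2(b)$ the vector $v_i=\sum_eb(i,e)\psi(i,e)\,e$. Then $v\cdot Q_xv=\langle\psi,(\Id-\mathcal K)\psi\rangle$, where $\mathcal K$ is the operator on $L^2(b)$ with kernel $e\cdot\Theta(x_i-x_j)e'$. Thus $\mathcal K\le\Id$, and we have to bound $\dim\ker(\Id-\mathcal K)$.

\emph{Step 2: one colour.} Split $\Omega$ into at most $C$ non-empty classes, within each of which $|e-e'|\le1/(2p-2)$. On a class $S$ the kernel of $\mathcal K$ is at least $|x_i-x_j|^r$. The latter kernel is symmetric and non-negative, so it defines an operator of norm at most $1$ on $L^2(S,b)$. Hence the function $g(z)=\int_S|z-x_j|^r\,db$ satisfies $\int_Sg(x_i)^2\,db\le b(S)$. Let $o_S\in\RR^d$ minimize $g$. The triangle inequality gives $b(S)|z-o_S|^r\le2^{r+1}g(z)$ for all $z$. Therefore
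\begin{equation}\label{eq:moment}
 b(S)\int_S|x_i-o_S|^{2r}\,db\le4^{r+1}.
\end{equation}

\emph{Step 3: two colours.} Let $n$ be the largest integer less than $r$. The function $D^n\Theta$ is smooth away from $0$ and homogeneous of degree $r-n\in(0,1]$, so it is globally H\"older continuous with this exponent. Consider the block of $\mathcal K$ with $(i,e)\in S$ and $(j,e')\in S'$, where $b(S)\ge b(S')$. Expand $\Theta(x_i-x_j)$ in the variable $x_i$ around $o_S$, up to order $n$. The Taylor polynomial contributes an operator of rank at most $C$. The remainder is bounded by $C|x_i-o_S|^r$, so by \eqref{eq:moment} its Hilbert--Schmidt norm is at most $C$. The other blocks are adjoints of these.

Thus $\mathcal K=\mathcal F+\mathcal R$, with $\operatorname{rank}\mathcal F\le C$ and $|\mathcal R|_{\mathrm{HS}}\le C$. On $\ker(\Id-\mathcal K)\cap\ker\mathcal F$ the operator $\mathcal R$ is the identity. Hence $\dim\ker(\Id-\mathcal K)\le\operatorname{rank}\mathcal F+|\mathcal R|_{\mathrm{HS}}^2\le C$.
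\end{proof}

\section{Sharpness}\label{sec:sharp}

In this section $0<\sigma<1$. We call a cost \emph{admissible} if it has the form \eqref{eq:pair} with $\lambda_i=1/N$ and an even $h\in C^\infty(\RR^d)$ satisfying $|D^2h-\Id|\le\sigma$. For unit vectors $e_i,e_j$, let $O_{ij}$ be the reflection exchanging them, or the identity if they coincide. It is symmetric, has norm $1$, and satisfies $e_i\cdot O_{ij}e_j=1$.

We first show that a single function $h$ can produce different interactions for different pairs.

\begin{lemma}\label{lem:realize}
Let $H_{ij}=H_{ji}$, $i\ne j$, be symmetric matrices with $|H_{ij}-\Id|<\sigma$. There are an admissible cost $c$, a point $a\in\RR^{Nd}$ and continuous functions $\psi_i$ such that
\[
 N^2c(a+v)=-\sum_{i<j}v_i\cdot H_{ij}v_j+\sum_i\psi_i(v_i)\qquad\text{whenever all }|v_i|\le1 .
\]
\end{lemma}

\begin{proof}
Fix a smooth $\theta:\RR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $L\ge1$ let
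\[
 k_{ij}(z)=\tfrac12\,\theta\big(L^{-1}\log|z|\big)\,z\cdot(H_{ij}-\Id)z .
\]
This function is smooth, even and compactly supported, and $D^2k_{ij}=H_{ij}-\Id$ for $|z|\le2$. Moreover $|D^2k_{ij}|\le|H_{ij}-\Id|+C/L\le\sigma$ for large $L$. Choose $a_i=2^ia_0$, with $|a_0|$ so large that the terms of the sum in
\[
 h(z)=\tfrac12|z|^2+\sum_{i\ne j}k_{ij}(z-a_i+a_j)
\]
have disjoint supports. Then $h$ is even, $|D^2h-\Id|\le\sigma$, and $D^2h=H_{ij}$ on the ball of radius $2$ around $a_i-a_j$.
\end{proof}

\subsection{Plans of high dimension}
It is convenient to confine each particle to a line $\RR e_i$ at first. The next proposition turns such examples into examples with smooth marginals on $\RR^d$.

\begin{proposition}\label{prop:lift}
Let $e_1,\dots,e_N\in\Sph$, and let $Q^0$ be a positive semidefinite symmetric $N\times N$ matrix with
\begin{equation}\label{eq:scalar}
 |Q^0_{ij}+e_i\cdot e_j|<\sigma\qquad\text{for all }i\ne j .
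\end{equation}
Assume that $V^0=\ker Q^0$ has dimension $k\ge d$ and lies in no coordinate hyperplane. Then there are an admissible cost and an optimal plan which has a smooth density on a $k$-dimensional affine subspace and whose marginals have densities in $C_c^\infty(\RR^d)$.
\end{proposition}

\begin{proof}
Since \eqref{eq:scalar} is an open condition, we may assume that no two $e_i$ are parallel. Let $P_i$ be the orthogonal projection onto $e_i^\perp$.

\emph{Step 1: the interaction.} The symmetric matrices $H_{ij}=\Id-(Q^0_{ij}+e_i\cdot e_j)O_{ij}$ satisfy
\begin{equation}\label{eq:Hij}
 |H_{ij}-\Id|<\sigma,\qquad e_i\cdot H_{ij}e_j=-Q^0_{ij}.
\end{equation}
Given $u\perp e_i$ and $u'\perp e_j$, there is a symmetric matrix mapping $e_j$ to $u$ and $e_i$ to $u'$, because $e_i,e_j$ are independent and $e_i\cdot u=e_j\cdot u'$. So the vectors $r_{ij}=P_iH_{ij}e_j\in e_i^\perp$, indexed by ordered pairs, can be perturbed independently while $H_{ij}=H_{ji}$ remains symmetric and \eqref{eq:Hij} is preserved. We use this freedom to make all the maps
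\begin{equation}\label{eq:onto}
 V^0\ni t\longmapsto\Big(t_i,\ \sum_{j\ne i}t_jr_{ij}\Big)\in\RR\times e_i^\perp
\end{equation}
surjective. This is possible for the following reason. The space $V^0\cap\{t_i=0\}$ has dimension $k-1\ge d-1$, and every linear map from it to $e_i^\perp$ has the form $\sum_{j\neq i}t_jr_{ij}$. So \eqref{eq:onto} is surjective for some choice of the $r_{ij}$, and hence for all choices outside a proper algebraic subset.

\emph{Step 2: the transversal directions.} For a symmetric $N\times N$ matrix $s$ and $\eps>0$, define a symmetric matrix $Q$ on $\RR^{Nd}$ by
\[
 Q_{ij}=-H_{ij}+s_{ij}O_{ij}\quad(i\ne j),\qquad Q_{ii}=(Q^0_{ii}+s_{ii})\,e_i\otimes e_i+\eps^{-1}P_i .
\]
In the coordinates $v_i=t_ie_i+n_i$, with $n_i\perp e_i$, it reads
\[
 Q=\begin{pmatrix}Q^0+s&-R(s)^T\\-R(s)&\eps^{-1}\Id-T(s)\end{pmatrix}.
\]
Here $R$ and $T$ are affine in $s$ and independent of $\eps$, and $(R(0)t)_i=\sum_{j\ne i}t_jr_{ij}$. By the implicit function theorem at $(s,\eps)=(0,0)$, the equation
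\[
 s=\eps\,R(s)^T(\Id-\eps T(s))^{-1}R(s)
\]
has a symmetric solution $s(\eps)$ that tends to $0$ with $\eps$. For this choice and small $\eps>0$, the lower right block of $Q$ is positive definite and its Schur complement is $Q^0$. Hence $Q\ge0$, and
\[
 V:=\ker Q=\big\{\big(t,\ \eps(\Id-\eps T(s))^{-1}R(s)\,t\big):t\in V^0\big\}
\]
has dimension $k$. For small $\eps$ we still have $|Q_{ij}+\Id|<\sigma$ for $i\neq j$. Furthermore $t\mapsto(t_i,n_i/\eps)$ converges to the map \eqref{eq:onto}, so each projection $V\ni v\mapsto v_i\in\RR^d$ is surjective.

\emph{Step 3: the plan.} Apply Lemma~\ref{lem:realize} to the matrices $-Q_{ij}$. When all $|v_i|\le1$, the function $N^2c(a+v)$ equals $\frac12v\cdot Qv$ plus functions of the single $v_i$. Every probability measure on $a+\{v\in V:|v|\le1\}$ is therefore optimal for its own marginals. Choose one with a smooth compactly supported density on $a+V$. Its marginals are images under surjective affine maps, so they have densities in $C_c^\infty(\RR^d)$.
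\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}\textup{(b)}]
Take $N=d+1$ and $Q^0=0$, and let the $e_i$ be the vertices of a regular simplex. Then $e_i\cdot e_j=-1/d$, so \eqref{eq:scalar} holds for $\sigma>1/d$. Proposition~\ref{prop:lift} applies with $k=d+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}\textup{(a)}]
Let $\delta=1-\sigma$. We may assume that $\delta\le1/8$ is smaller than a constant depending on $d$. In the remaining range, the cost \eqref{eq:GS} with equal marginals gives $k=d$, which suffices if $c_d$ is small.

Choose $m$ unit vectors within distance $1/10$ of the first basis vector of $\RR^d$, with mutual distances greater than $\sqrt{2\delta}$. Choose $m$ more in the same way near the second basis vector. We can take $m\ge c_d'\,\delta^{-(d-1)/2}$, with $m$ a power of $2$. Let $n\ge2$ be the largest power of $2$ with $n\le m/(32\delta^2)$. Repeating each vector $n$ times in a row, we obtain $e_1,\dots,e_N$ with $N=2mn$, arranged in two groups.

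Let $W$ be the Sylvester--Hadamard matrix of order $mn/2$. It is symmetric, has entries $\pm1$, and $W^2=\frac{mn}2\Id$. Let $J_n$ be the $n\times n$ matrix of ones, and set
\[
 Z=W\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad Y=\Id_m\otimes J_n,\qquad\beta=\frac{\sqrt{2mn}}4,
\]
\[
 Q^0=\begin{pmatrix}\beta\,\Id-2\delta Y&-\frac14Z\\[2pt]-\frac14Z&\beta\,\Id-2\delta Y\end{pmatrix}.
\]
We check \eqref{eq:scalar}. For two copies of the same vector, the left side is $1-2\delta<\sigma$. For different vectors of one group it is $e_i\cdot e_j<1-\delta$. For vectors of different groups it is at most $\frac14+\frac15<\sigma$.

Pair the indices $2\ell-1$ and $2\ell$, and split $\RR^{mn}$ into the vectors that are even and those that are odd within each pair. These two subspaces are orthogonal and invariant under $Y$ and $Z$. On even vectors, $Z=0$ and $2\delta Y\le2\delta n\,\Id\le\beta\,\Id$, by the choice of $n$. On odd vectors, $Y=0$ and $Z/(4\beta)$ is an orthogonal involution. Hence $Q^0\ge0$, and $\ker Q^0$ contains $(t,Zt/(4\beta))$ for every odd $t$. In particular, it lies in no coordinate hyperplane, and
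\[
 \dim\ker Q^0\ge\frac{mn}2\ge\frac{m^2}{128\,\delta^2}\ge\frac{(c_d')^2}{128}\,\delta^{-(d+1)} .
\]
This is at least $d$ for small $\delta$, so Proposition~\ref{prop:lift} applies.
\end{proof}

\subsection{Failure of injectivity}
We need an inequality for the random variable $\xi$ in \eqref{eq:alpha}.

\begin{lemma}\label{lem:sphere}
For all $s\in\RR$ we have $\EE|\xi+s|\le\sqrt{\alpha_d+s^2}$.
\end{lemma}

\begin{proof}
By symmetry we may take $s\ge0$. Let $F(s)=\PP(|\xi|>s)$ and $\beta=\sqrt{\alpha_d}=\int_0^\infty F$. The density of $|\xi|$ is proportional to $(1-s^2)^{(d-3)/2}$. It is log-concave for $d\ge3$, and increasing for $d=2$. In both cases $F$ is log-concave on $[0,1)$. As $F(0)=1$, it follows that $F(s+u)\le F(s)F(u)$ for $s,u\geq0$.

The function $g(s)=\EE|\xi+s|=\EE\max(|\xi|,s)=s+\int_s^\infty F$ therefore satisfies $\beta\le g(s)\le s+\beta F(s)$. In particular $\beta(1-F(s))\le s$. Since $g'=1-F$, we get
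\[
 gg'\le s(1-F)+F\,\beta(1-F)\le s .
\]
Integrating from $0$ gives $g(s)^2\le\beta^2+s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}\textup{(c)}]
Fix $\alpha_d<\sigma_1<\sigma_2<\sigma$. Choose unit vectors $e_2,\dots,e_N$, in antipodal pairs, whose empirical measure is weakly close to the uniform measure on $\Sph$. Write $\langle\cdot\rangle$ for the average over $j=2,\dots,N$. If the approximation is good enough, then
\[
 \langle|u\cdot e_j+s|\rangle\le\sqrt{\sigma_1+s^2}\qquad\text{for all }u\in\Sph,\ s\in\RR .
\]
For $|s|\le1$ this follows from Lemma~\ref{lem:sphere} by uniform convergence. For $|s|\ge1$ the left side equals $|s|$.

Let $t_j\in\{\pm1\}$, and put $\zeta=|\langle t_je_j\rangle|$ and $\tau=\langle t_j\rangle$. The last inequality gives $\zeta+s\tau\le\sqrt{\sigma_1+s^2}$ for all $s$. If $\zeta>0$, the choice $s=\sigma_1\tau/\zeta$ yields $\zeta^2+\sigma_1\tau^2\le\sigma_1$, and this is trivially true if $\zeta=0$. Hence
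\begin{equation}\label{eq:cut}
 \zeta^2+\sigma_2\tau^2\le\sigma_2,\qquad\text{with equality exactly when all $t_j$ are equal.}
\end{equation}

Apply Lemma~\ref{lem:realize} with $H_{1j}=\Id$ and $H_{ij}=\Id+\sigma_2O_{ij}$ for $i,j\ge2$. Let $|v_1|\le1$ and $v_j=t_je_j$ for $j\ge2$. Up to functions of the single $v_i$, the function $N^2c(a+v)$ equals
\[
 -(N-1)\,v_1\cdot\langle t_je_j\rangle-\tfrac12(N-1)^2(\zeta^2+\sigma_2\tau^2).
\]
By \eqref{eq:cut} and $\langle e_j\rangle=0$, for small $|v_1|$ this expression is minimized by both $t\equiv1$ and $t\equiv-1$, and the minimum does not depend on $v_1$.

Let $\mu_1$ have a smooth density supported close to $a_1$. Let $\nu$ give mass $\frac12$ to each of the configurations $(a_j+e_j)_{j\ge2}$ and $(a_j-e_j)_{j\ge2}$, and let $\mu_2,\dots,\mu_N$ be its marginals. Then every coupling of $\mu_1$ and $\nu$ is optimal, so the optimal plan is not unique. The optimal plan $\mu_1\otimes\nu$ is not of Monge form, and the two points of its support above a given $x_1$ have the same barycenter.
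\end{proof}

\begin{thebibliography}{BFR24b}
\bibitem[AC11]{AC11} M.~Agueh and G.~Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal. 43 (2011), 904--924.
\bibitem[BFR24a]{BFR24a} C.~Brizzi, G.~Friesecke and T.~Ried, \emph{$h$-Wasserstein barycenters}, arXiv:2402.13176.
\bibitem[BFR24b]{BFR24b} C.~Brizzi, G.~Friesecke and T.~Ried, \emph{$p$-Wasserstein barycenters}, arXiv:2405.09381.
\bibitem[BP26]{BP26} C.~Brizzi and L.~Portinale, \emph{On the $q$-integrability of $p$-Wasserstein barycenters}, arXiv:2602.18293.
\bibitem[Car03]{Car03} G.~Carlier, \emph{On a class of multidimensional optimal transportation problems}, J. Convex Anal. 10 (2003), 517--529.
\bibitem[FV18]{FV18} G.~Friesecke and D.~V\"ogler, \emph{Breaking the curse of dimension in multi-marginal Kantorovich optimal transport on finite state spaces}, SIAM J. Math. Anal. 50 (2018); arXiv:1801.00341.
\bibitem[GS98]{GS98} W.~Gangbo and A.~\'Swi\k{e}ch, \emph{Optimal maps for the multidimensional Monge--Kantorovich problem}, Comm. Pure Appl. Math. 51 (1998), 23--45.
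\bibitem[GW95]{GW95} M.~X. Goemans and D.~P. Williamson, \emph{Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming}, J. ACM 42 (1995), 1115--1145.
\bibitem[Hei02]{Hei02} H.~Heinich, \emph{Probl\`eme de Monge pour $n$ probabilit\'es}, C. R. Math. Acad. Sci. Paris 334 (2002), 793--795.
\bibitem[Kel84]{Kel84} H.~G. Kellerer, \emph{Duality theorems for marginal problems}, Z. Wahrsch. Verw. Gebiete 67 (1984), 399--432.
\bibitem[KP14]{KP14} Y.-H. Kim and B.~Pass, \emph{A general condition for Monge solutions in the multi-marginal optimal transport problem}, SIAM J. Math. Anal. 46 (2014), 1538--1550.
\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem[MP17]{MP17} A.~Moameni and B.~Pass, \emph{Solutions to multi-marginal optimal transport problems concentrated on several graphs}, ESAIM Control Optim. Calc. Var. 23 (2017); arXiv:1507.05923.
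\bibitem[OAI26]{OAI26} OpenAI, \emph{A counterexample to the Monge ansatz for the three-marginal Coulomb cost}, preprint, 2026, \url{github.com/openai/math}.
\bibitem[PT86]{PT86} A.~Pajor and N.~Tomczak-Jaegermann, \emph{Subspaces of small codimension of finite-dimensional Banach spaces}, Proc. Amer. Math. Soc. 97 (1986), 637--642.
\bibitem[Pas11]{Pas11} B.~Pass, \emph{Uniqueness and Monge solutions in the multimarginal optimal transportation problem}, SIAM J. Math. Anal. 43 (2011), 2758--2775.
\bibitem[Pas12]{Pas12} B.~Pass, \emph{On the local structure of optimal measures in the multi-marginal optimal transportation problem}, Calc. Var. Partial Differential Equations 43 (2012), 529--536. Numbering as in arXiv:1005.2162.
\bibitem[Pas14]{Pas14} B.~Pass, \emph{Multi-marginal optimal transport and multi-agent matching problems: uniqueness and structure of solutions}, Discrete Contin. Dyn. Syst. 34 (2014), 1623--1639.
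\bibitem[RS78]{RS78} M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}, Academic Press, 1978.
\end{thebibliography}
\end{document}
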